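# Limit Laws of Adaptive MCMC Algorithms with Discontinuous Adaption Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of an adaptive MCMC algorithm whose kernel jumps at the limiting value of its adaption parameter. If the parameter is driven by a bounded statistic of the current state, then under spectral gap, stability and non-degeneracy assumptions, the state and the rescaled parameter converge jointly in total variation. The parameter's limit solves an explicit elliptic equation in divergence form, and in general it is neither normal nor centred. If the parameter is instead driven by the acceptance rate, a single jump can destroy the law of large numbers. A moving average restores that law for every measurable rule.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm keeps a parameter $\theta_n$ summarising its past, and uses it to choose the next kernel (see e.g. [15, 1, 20]). Craiu et al. [10] gave checkable conditions for convergence, which required continuous densities. Rosenthal and Yang [21] showed that "combocontinuous" densities suffice, so that a firm cut-off need not be interpolated. Their cut-offs depend on the state, while the dependence on the parameter is still continuous. Other extensions appear in [7, 9].

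Programs also make firm decisions based on the parameter. They round it, compare two estimates, or change sampler when a diagnostic crosses a threshold. The standard limit theory does not cover such rules. It follows [5] in assuming regularity of the Poisson equation in $\theta$; for example, the central limit theorem of Fort [12] uses a Hölder exponent above $1/2$. Fort et al. [13] allow a discontinuous update function, but keep the kernels Hölder continuous. Discontinuous mean fields have been studied through differential inclusions (e.g. [6]). Continuity can also be avoided by adapting more and more rarely [8, 16], which changes the algorithm. We know of no earlier result identifying the limit law when the kernel itself jumps at the limit $\theta_*$ of $\theta_n$.

Our main result, Theorem 1, identifies this law in every dimension. Suppose the kernel in use at the rescaled parameter value $y$ is close to $P^y$, where $y\mapsto P^y$ need only be measurable. Then the limiting density $u$ of the rescaled parameter solves
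$$\operatorname{div}\big(D(y)\nabla u-u\,By\big)=0,$$
where $B$ is the usual linearised drift and $D(y)$ is a sum of autocovariances under $P^y$. Inserting the local asymptotic variance into the usual Itô diffusion gives a different, and wrong, answer. In particular, switching can create a bias of the same order as the Monte Carlo error.

We also show that firm rules can be much more harmful when they respond to the acceptance rate. Theorem 10 gives a Metropolis algorithm, tuned to the rate $0.234$, which spends at most $17\%$ of its time in a set of probability $1/4$. Theorem 11 gives a general repair.

The divergence form arises because the algorithm nearly preserves the product of the target and Lebesgue measure. Related product measures are known for persistent random walks [22] and self-repelling diffusions [4]. We pass to the limit as in the diffusion approximation of transport equations [3], and our density bound adapts the Fourier argument of Nash [18].

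Sections 2 and 3 give background, and Sections 4 and 5 state the assumptions and the main result. Section 6 treats running averages. The lemmas needed for Theorem 1 are in Sections 7 to 9, and the results of Section 6 are proved in Section 10. Section 11 works out two examples, and Section 12 concerns acceptance rates.

## 2 Background about Adaptive MCMC

Let $\mathcal X$ be a state space with a countably generated $\sigma$-algebra. For $n\ge1$ and $\theta\in\mathbb R^p$, let $P_{n,\theta}$ be a Markov kernel on $\mathcal X$, jointly measurable in $\theta$ and the starting state. From an initial pair $(X_1,\theta_1)$, the algorithm proceeds, conditionally on its past, by
$$X_{n+1}\sim P_{n,\theta_n}(X_n,\cdot),\qquad \theta_{n+1}=\theta_n+a_{n+1}H(\theta_n,X_{n+1}). \tag{2.1}$$
Here $H$ is measurable, and $a_n=a_1n^{-\beta}$ with $a_1>0$ and $0<\beta\le1$. Put $\kappa=1/(2a_1)$ if $\beta=1$, and $\kappa=0$ otherwise.

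We allow the stationary distribution $\pi_\theta$ of $P_{n,\theta}$ to depend on $\theta$, though in ordinary adaptive MCMC it does not. The *mean field* is $h(\theta)=\int H(\theta,x)\,\pi_\theta(dx)$. We fix a zero $\theta_*$ of $h$, and write
$$\pi=\pi_{\theta_*},\qquad H_*=H(\theta_*,\cdot),\qquad s_n=\sqrt{a_n},\qquad Y_n=(\theta_n-\theta_*)/s_n .$$
For sufficiently smooth families of kernels, $Y_n$ is asymptotically normal with mean zero [5, 12].

## 3 Firm Adaption Rules

Let $\{P^y\}_{y\in\mathbb R^p}$ be a measurable family of kernels which leave $\pi$ stationary. We call it the *local limit* of $\{P_{n,\theta}\}$ at $\theta_*$ if, for each bounded measurable $f$ and each $R<\infty$,
$$\lim_{n\to\infty}\int_{|y|\le R}\big\|P_{n,\theta_*+s_ny}f-P^yf\big\|_{L^2(\pi)}\,dy=0. \tag{3.1}$$

Local limits exist in the following cases.

*Combocontinuous rules.* Suppose $P_{n,\theta}=P_\theta^{(I(\theta))}$, where $I$ takes finitely many values, each $P^{(i)}_{\theta_*}$ leaves $\pi$ stationary, and each map $\theta\mapsto P^{(i)}_\theta f\in L^2(\pi)$ is continuous at $\theta_*$. Suppose the sets $\{I=i\}$ are described by finitely many polynomial inequalities. Then for each $y$, the index $I(\theta_*+sy)$ is constant for all small $s>0$. So (3.1) holds by bounded convergence, however the pieces meet at $\theta_*$.

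*Rules based on tests.* Suppose one of several $\pi$-stationary kernels is chosen by an arbitrary measurable function of $L\theta/s_n$, where $L$ is a matrix with $L\theta_*=0$. Then (3.1) holds trivially. For instance, $L\theta_n$ could be the difference between two estimates of the same quantity. Such rules have their discontinuities within $O(s_n)$ of $\theta_*$ for *every* target.

## 4 Set-Up and Assumptions

Let $\mathcal Y$ be a closed ball of positive radius centred at $\theta_*$. We assume the following.

**(a)** There is $\delta\in(0,1)$ such that for all $n$ and all $\theta\in\mathcal Y$, the kernel $P_{n,\theta}$ leaves $\pi_\theta$ stationary, and
$$\pi_\theta\big((P_{n,\theta}f)^2\big)\le(1-\delta)\,\pi_\theta(f^2)\quad\text{whenever } f\in L^2(\pi_\theta),\ \pi_\theta(f)=0. \tag{4.1}$$

**(b)** For $\theta$ in a neighbourhood of $\mathcal Y$, the function $H$ is bounded, and $\pi_\theta=g_\theta\,\pi$ with $g_{\theta_*}=1$. On this neighbourhood, $H(\theta,x)$ and $\log g_\theta(x)$ are Lipschitz in $\theta$, uniformly in $x$.

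**(c)** Almost surely $\theta_n\in\mathcal Y$ for all large $n$. The function $h$ is differentiable at $\theta_*$, and for some $b>0$,
$$(\theta-\theta_*)\cdot h(\theta)\le-(b+\kappa)|\theta-\theta_*|^2,\qquad\theta\in\mathcal Y.$$

**(d)** The part of the law $\mathcal L(X_n,\theta_n)$ which is singular with respect to $\pi\otimes\mathrm{Leb}$ has mass tending to $0$.

**(e)** The recursion would spread out if it were fed independent samples. That is, there are $k\in\mathbb N$, $\epsilon>0$ and a ball $J\subset\mathbb R^p$ with the following property. Let $Z_1,\dots,Z_k$ be i.i.d. from $\pi$, and set $\theta^{(0)}=\theta$ and $\theta^{(i)}=\theta^{(i-1)}+a_{n+i}H(\theta^{(i-1)},Z_i)$. Then for all large $n$ and all $\theta$ in a neighbourhood of $\mathcal Y$,
$$\mathcal L\Big(\frac{\theta^{(k)}-\theta}{a_n}-kh(\theta)\Big)\ \ge\ \epsilon\,\mathrm{Leb}|_J .$$

**(f)** The kernels have a local limit $\{P^y\}$ at $\theta_*$.

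Put $B=h'(\theta_*)+\kappa I$ and $V=\pi(H_*H_*^T)$, and define
$$D(y)=\tfrac12V+\sum_{j\ge1}\pi\big([(P^y)^jH_*]\,H_*^T\big). \tag{4.2}$$
Thus $\Sigma(y)=D(y)+D(y)^T$ is the asymptotic covariance of averages of $H_*$ under the fixed kernel $P^y$.

**Remark.** If $\theta_n\to\theta_*$ almost surely and the eigenvalues of $B$ have negative real parts, then (c) holds for a small ball after a linear change of coordinates, by Lyapunov's theorem. Assumption (a) is not made in [21], so our results do not contain theirs.

We record that *$D$ is bounded and uniformly elliptic*. Applying (3.1) to a countable dense set of functions shows that $P^y$ satisfies (4.1) with respect to $\pi$ for almost every $y$. Hence $D$ is bounded. Next, $V$ is non-singular. Indeed, if $\xi\cdot H_*=0$ $\pi$-a.e. with $\xi\ne0$, then starting from $\theta=\theta_*$ we would have $\xi\cdot(\theta^{(k)}-\theta)/a_n=O(a_n)$, contrary to (e). Finally, let $f=\xi\cdot H_*$ and $G=\sum_{j\ge0}(P^y)^jf$, so that $f=G-P^yG$. Then
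$$\xi\cdot D(y)\xi=\tfrac12\pi\big(G^2-(P^yG)^2\big)\ge\tfrac\delta2\pi(G^2)\ge\tfrac\delta8\,\xi\cdot V\xi .$$

## 5 Main Result

**Theorem 1.** *Assume (a)–(f). There is exactly one probability density $u$ on $\mathbb R^p$ such that $(1+|y|)^\ell(u+|\nabla u|)\in L^2$ for every $\ell$, and*
$$\operatorname{div}\big(D(y)\nabla u-u\,By\big)=0 \tag{5.1}$$
*in the sense of distributions. Furthermore,*
$$\lim_{n\to\infty}\big\|\mathcal L(X_n,Y_n)-\pi(dx)\,u(y)\,dy\big\|_{TV}=0 .$$

*Proof.* Translate so that $\theta_*=0$. Outside a ball slightly larger than $\mathcal Y$, redefine $H$ and $g$ by nearest-point projection of $\theta$ onto that ball. Now (b) holds on all of $\mathbb R^p$, the function $g$ is bounded above and away from zero, and $h$ is bounded and Lipschitz. Steps made from $\mathcal Y$ are unaffected, and (e) still holds. Let
$$\mu(dx,d\theta)=\pi_\theta(dx)\,d\theta .$$

Fix $\eta\in(0,1/2)$. By (c) and (d), for large $N$ the original algorithm has probability at most $\eta$ of being outside $\mathcal Y$ at any time $n\ge N$. Also, there is a bounded $\rho_N\ge0$, supported in $\mathcal X\times\mathcal Y$, such that $\rho_N\mu\le\mathcal L(X_N,\theta_N)$ and $\int\rho_N\,d\mu\ge1-\eta$.

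Run the algorithm from $\rho_N\mu$, discarding before each step all mass with $\theta\notin\mathcal Y$. As shown in Section 7, the resulting measure at time $n$ has a density $\rho_n$. We have $\rho_n\mu\le\mathcal L(X_n,\theta_n)$, and the total mass decreases to some $M\ge1-2\eta$.

Lemma 8 constructs $u$, and Lemma 7 shows that it is unique. By Lemma 9, the image of $\rho_n\mu$ under $\theta\mapsto\theta/s_n$ converges in total variation to $M\pi(dx)u(y)dy$. So the upper limit of the distance in the theorem is at most $2\eta$, and $\eta$ is arbitrary. □

If $D$ is constant, then $u$ is the familiar centred normal density, with covariance $\Gamma$ solving $B\Gamma+\Gamma B^T+\Sigma=0$.

## 6 Adapting by Running Averages

Let $\phi:\mathcal X\to\mathbb R^p$ be bounded and measurable. Taking $a_n=1/n$ and $H(\theta,x)=\phi(x)-\theta$ in (2.1) gives
$$\theta_n=\frac1n\Big(\theta_1+\sum_{j=2}^n\phi(X_j)\Big).$$
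The coordinates of $\phi$ may include both the statistics used for adaption and the functions being estimated.

**Theorem 2.** *Suppose that all the $P_{n,\theta}$ leave $\pi$ stationary, and that they have a local limit at $\theta_*=\pi(\phi)$. Suppose also that one of the following holds.*

1. *The bound (4.1) holds for all $n$ and $\theta$. The pair $(X_1,\theta_1)$ has a density with respect to $\pi\otimes\mathrm{Leb}$. Some convolution power of the law of $\phi$ under $\pi$ has a non-zero absolutely continuous part.*
2. *The set $\mathcal X\subset\mathbb R^d$ is bounded, open and connected, and $\pi$ has a bounded positive density. The kernels are Metropolis-Hastings kernels whose proposal densities have a common positive lower bound on $\mathcal X\times\mathcal X$. The functions $1,\phi_1,\dots,\phi_p$ are real analytic and linearly independent. The initial pair is arbitrary.*

*Then $\big(X_n,\sqrt n(\theta_n-\pi(\phi))\big)$ converges in total variation to $\pi(dx)u(y)dy$, where $u$ solves (5.1) with $B=-I/2$.*

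With $\phi(x)=(x_i,\ x_ix_j)_{i\le j}$, Case 2 covers the Adaptive Metropolis algorithm of [15] on such a domain, with the proposal chosen from the empirical moments by any rule of the kind in Section 3.

The next result limits what switching can gain. A fixed sampler with asymptotic covariance $\Sigma_0$ gives equality in it.

**Proposition 3.** *In Theorem 2, suppose $\Sigma(y)\ge\Sigma_0$ for almost all $y$, where $\Sigma_0$ is positive definite. Then $\int y^T\Sigma_0^{-1}y\,u(y)\,dy\ge p$.*

## 7 Energy Estimates

In Sections 7 to 9 we keep the notation of the proof of Theorem 1. All estimates are for large $n$, and $C,c$ denote positive constants which do not depend on $n$. We write $\|\cdot\|$ for the norm in $L^2(\mu)$; on functions of $\theta$ alone it is the Lebesgue $L^2$ norm. We write $\|\rho\|_\theta$ for the norm of $\rho(\cdot,\theta)$ in $L^2(\pi_\theta)$.

Let $K_n$ act on $\rho(\cdot,\theta)$ as the adjoint of $P_{n,\theta}$ when $\theta\in\mathcal Y$, and as zero otherwise. Let $T_n(x,\theta)=(x,\theta+a_nH(\theta,x))$. Then $\rho_{n+1}\mu$ is the image of $(K_n\rho_n)\mu$ under $T_{n+1}$. By (b), for each $x$ this map is a bi-Lipschitz bijection in $\theta$ with Jacobian $1+O(a_n)$, and it changes $g_\theta(x)$ by a factor $1+O(a_n)$. Hence $\mu$-a.e., and for every $F\ge0$,
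$$\rho_{n+1}\circ T_{n+1}=(1+O(a_n))K_n\rho_n,\qquad \int F\rho_{n+1}^2\,d\mu\le(1+C_0a_n)\int(F\circ T_{n+1})(K_n\rho_n)^2\,d\mu. \tag{7.1}$$

Split $\rho_n=u_n+z_n$, where $u_n(\theta)=\mathbf 1_{\mathcal Y}(\theta)\,\pi_\theta(\rho_n(\cdot,\theta))$. Then $\|\rho_n\|_\theta^2=u_n^2+\|z_n\|_\theta^2$. Also $K_n\rho_n=u_n+K_nz_n$, where $K_nz_n$ has mean zero for each $\theta$. By (a),
$$\|K_n\rho_n\|_\theta^2\le\|\rho_n\|_\theta^2-\delta\|z_n\|_\theta^2, \tag{7.2}$$
and therefore
$$\|\rho_{n+1}\|^2+\delta\|z_n\|^2\le(1+C_0a_n)\|\rho_n\|^2. \tag{7.3}$$

We first show that $z_n$ controls the roughness of $u_n$. With $\hat v$ the unitary Fourier transform, put
$$\mathcal E_n(v)=\int\min(1,a_n^2|\omega|^2)\,|\hat v(\omega)|^2\,d\omega .$$

**Lemma 4.** $\displaystyle\ \mathcal E_n(u_{n+k})\le C\sum_{j=n}^{n+k}\|z_j\|^2+Ca_n^2\|\rho_n\|^2.$

*Proof.* By (7.1),
$$u_{j+1}\circ T_{j+1}-u_j=K_jz_j-z_{j+1}\circ T_{j+1}+O(a_j)K_j\rho_j,$$
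and this has norm at most $C(\|z_j\|+\|z_{j+1}\|+a_j\|\rho_j\|)$.

Telescope along the recursion in (e). The measure $\mu$ is comparable to $\pi\otimes\mathrm{Leb}$, the variable $Z_i$ is independent of $\theta^{(i-1)}$, and the maps $\theta\mapsto\theta^{(i-1)}$ have Jacobians near $1$. So
$$\int\mathbf E\,|u_{n+k}(\theta^{(k)})-u_n(\theta)|^2\,d\theta$$
is bounded by the right side of the lemma. By (e), it is at least
$$\epsilon\int_J\int\big|u_{n+k}(\theta+ka_nh(\theta)+a_nw)-u_n(\theta)\big|^2\,d\theta\,dw,$$
since this integrand vanishes outside the neighbourhood in (e).

Substitute $\theta'=\theta+ka_nh(\theta)$. The last display is then at least $c\int_J\|u_{n+k}(\cdot+a_nw)-v\|^2dw$, for a function $v$ which does not depend on $w$. Let $\chi$ be the characteristic function of the uniform law on $J$. For each $\omega$, the average over $J$ of $|e^{ia_n\omega\cdot w}\hat u_{n+k}-\hat v|^2$ is at least the variance
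$$(1-|\chi(a_n\omega)|^2)\,|\hat u_{n+k}|^2\ \ge\ c\min(1,a_n^2|\omega|^2)\,|\hat u_{n+k}|^2 .$$
Plancherel's theorem completes the proof. □

**Lemma 5.** $\ \|\rho_n\|^2\le Cs_n^{-p}.$

*Proof.* Fix $\Lambda\ge1$, and take $n$ so large that $\Lambda s_n\le1$. Since $\int u_{n+k}\le1$, the transform $\hat u_{n+k}$ is bounded by a constant. Splitting frequencies at $|\omega|=\Lambda/s_n$ gives
$$\|u_{n+k}\|^2\le C\Lambda^ps_n^{-p}+\mathcal E_n(u_{n+k})/(\Lambda^2a_n).$$
Let $d_n=\sum_{j=n}^{n+k}\|z_j\|^2$. Since $\|\rho_{n+k+1}\|^2\le2\|u_{n+k}\|^2+2\|z_{n+k}\|^2$, Lemma 4 gives
$$\Lambda^2a_n\|\rho_{n+k+1}\|^2\le C\Lambda^{p+2}a_ns_n^{-p}+Cd_n+Ca_n^2\|\rho_n\|^2 .$$
On the other hand, (7.3) gives $\|\rho_{n+k+1}\|^2+\delta d_n\le(1+Ca_n)\|\rho_n\|^2$. Eliminating $d_n$, we find
$$(1+c\Lambda^2a_n)\|\rho_{n+k+1}\|^2\le(1+Ca_n)\|\rho_n\|^2+C_\Lambda a_ns_n^{-p},$$
where $c$ and $C$ do not depend on $\Lambda$.

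Choose $\Lambda$ with $c\Lambda^2\ge C+1$. If $A\ge C_\Lambda$ and $\|\rho_n\|^2\le As_n^{-p}$, it follows that $\|\rho_{n+k+1}\|^2\le As_n^{-p}\le As_{n+k+1}^{-p}$. The lemma follows by induction. □

We next control the tails. Let $\langle y\rangle=(1+|y|^2)^{1/2}$, $W(y)=\langle y\rangle^{2\ell}$ and $w_n(\theta)=W(\theta/s_n)$. Let $t_n=a_1+\dots+a_n$. Note that $a_j/a_n$ is bounded above and below when $|t_j-t_n|$ is bounded.

In the variable $y=\theta/s_n$, the update in (2.1) sends $y$ to $y+\Delta_n$, where
$$\Delta_n=s_{n+1}\big(H(\theta,x)+\kappa_n\theta\big),\qquad \kappa_n=s_{n+1}^{-1}\big(s_{n+1}^{-1}-s_n^{-1}\big)\to\kappa. \tag{7.4}$$

**Lemma 6.** *For each sufficiently large $\ell$ and each $T<\infty$,*
$$s_n^p\int w_n\rho_n^2\,d\mu\le C,\qquad \sum_{j:\,|t_j-t_n|\le T}s_j^p\int w_jz_j^2\,d\mu\le C_T .$$

*Proof.* Let $\theta\in\mathcal Y$, so that $|\Delta_n|\le Cs_n$. By (c),
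$$s_{n+1}\,y\cdot(h(\theta)+\kappa_n\theta)\le-\tfrac b2a_n|y|^2 .$$
Taylor's theorem therefore gives
$$\frac{W(y+\Delta_n)}{W(y)}\le1-\ell ba_n+\frac{C_\ell a_n}{\langle y\rangle^2}+\frac{2\ell s_{n+1}}{\langle y\rangle^2}\;y\cdot\big(H(\theta,x)-h(\theta)\big). \tag{7.5}$$
Multiply by $(K_n\rho_n)^2$ and integrate against $\pi_\theta$. Since $H-h$ has mean zero,
$$\big|\pi_\theta\big((H-h)(K_n\rho_n)^2\big)\big|=\big|\pi_\theta\big((H-h)((K_n\rho_n)^2-u_n^2)\big)\big|\le C\|z_n\|_\theta\|\rho_n\|_\theta .$$
So the last term of (7.5) contributes at most $\frac\delta4\|z_n\|_\theta^2+C_\ell a_n\langle y\rangle^{-2}\|\rho_n\|_\theta^2$. Using (7.2) for the other terms,
$$\pi_\theta\big((w_{n+1}\circ T_{n+1})(K_n\rho_n)^2\big)\le w_n\Big[\big(1-\ell ba_n+C_\ell a_n\langle y\rangle^{-2}\big)\|\rho_n\|_\theta^2-\tfrac\delta2\|z_n\|_\theta^2\Big].$$
This also holds for $\theta\notin\mathcal Y$, where the left side is zero and the right side is non-negative.

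Take $\ell\ge p$ with $\ell b\ge C_0+2$, and note that $C_\ell W\langle y\rangle^{-2}\le W+C$. Write $E_n=\int w_n\rho_n^2\,d\mu$. Then (7.1) and Lemma 5 give
$$E_{n+1}+\frac\delta2\int w_nz_n^2\,d\mu\le(1-a_n)E_n+Ca_ns_n^{-p}.$$
The first claim follows by induction, and the second by summation. □

## 8 Lemma About Uniqueness

We shall meet the time-dependent form of (5.1),
$$\partial_tv=\operatorname{div}(D\nabla v-v\,By),\qquad (t,y)\in\mathbb R\times\mathbb R^p. \tag{8.1}$$
This is a uniformly parabolic equation in divergence form with locally bounded measurable coefficients. Moser's Harnack inequality, in the version of Aronson and Serrin [2], applies to it. For each $R$, it gives a constant $C_R$ such that every non-negative weak solution satisfies, for all $t$,
$$\sup_{[t-2,\,t-1]\times\{|y|\le R\}}v\ \le\ C_R\inf_{[t,\,t+1]\times\{|y|\le R\}}v. \tag{8.2}$$

**Lemma 7.** *There is at most one weak solution $v$ of (8.1) such that $v(t,\cdot)$ is a probability density for almost every $t$, $\operatorname{ess\,sup}_t\int\langle y\rangle^{2p}v^2\,dy<\infty$, and $\nabla v\in L^2_{loc}(\mathbb R;L^2)$. Such a solution is positive and does not depend on $t$.*

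*Proof.* Such a solution lies in $L^2_{loc}(\mathbb R;H^1)$, and has $\partial_tv\in L^2_{loc}(\mathbb R;H^{-1})$. Hence it is continuous in $t$ with values in $L^2$. By Cauchy-Schwarz the densities $v(t,\cdot)$ are tight. So (8.2) shows that $v\ge c_R>0$ on $\mathbb R\times\{|y|\le R\}$.

Given two solutions, put $m=v_1+v_2$, $w=v_1-v_2$ and $q_\epsilon=w/(m+\epsilon)$. The function $w^2/(m+\epsilon)$ vanishes to second order at the origin, and has bounded second derivatives on the convex cone $|w|\le m$. So the chain rule holds for it, by mollifying in time. Using
$$\nabla w-q_\epsilon\nabla m=(m+\epsilon)\nabla q_\epsilon,\qquad w-q_\epsilon m=\epsilon q_\epsilon,$$
we obtain
$$\frac d{dt}\int\frac{w^2}{m+\epsilon}=-2\int(m+\epsilon)\,\nabla q_\epsilon\cdot D\nabla q_\epsilon-\epsilon\,(\operatorname{tr}B)\int q_\epsilon^2 .$$
Now $\epsilon\int q_\epsilon^2\le\int\min(m,\epsilon)$, which tends boundedly to $0$ with $\epsilon$. Put $q=w/m$ and $F(t)=\int mq^2\in[0,2]$. Ellipticity and Fatou's lemma give
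$$F(t)+c\int_{t'}^t\!\int m|\nabla q|^2\le F(t'),\qquad t'<t .$$

Thus $F$ is non-increasing, and there are times $\tau_j\to-\infty$ at which $\int m|\nabla q|^2\to0$. Recall that $m\ge2c_R$ on balls and $|q|\le1$. By Poincaré's inequality, a subsequence of $q(\tau_j,\cdot)$ converges in $L^2_{loc}$ to a constant $q_\infty$. The weighted bound on $m$ then gives $\int m|q-q_\infty|\to0$ at these times.

Since $\int mq=\int w=0$, we must have $q_\infty=0$, and so $F(\tau_j)\to0$ along the subsequence. Hence $F\equiv0$, and $v_1=v_2$. Finally, every time shift of a solution is a solution, so the solution is constant in time. □

## 9 Lemmas About the Limit

Define the rescaled functions
$$\bar u_n(y)=s_n^p\,u_n(s_ny),\qquad \zeta_n(x,y)=s_n^p\,z_n(x,s_ny)/s_{n+1}.$$
Write $|\zeta_n|_2$ for the norm in $L^2(\pi\otimes\mathrm{Leb})$. Lemma 6 gives
$$\int W\bar u_n^2\,dy\le C,\qquad\sum_{j:\,|t_j-t_n|\le T}a_{j+1}\iint W\zeta_j^2\,d\pi\,dy\le C_T. \tag{9.1}$$

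**Lemma 8.** *A density $u$ as in Theorem 1 exists, and $\bar u_n\to Mu$ weakly in $L^2$.*

*Proof.* First, we derive two identities. For bounded measurable $\Phi$,
$$\int\Phi(x,\theta/s_{n+1})\,\rho_{n+1}\,d\mu=\int\Phi(x,\theta/s_n+\Delta_n)\,(u_n+K_nz_n)\,d\mu. \tag{9.2}$$
Fix $\varphi\in C_c^\infty(\mathbb R^p)$. Only bounded $y$, and hence $\theta=O(s_n)$, will contribute below. Uniformly for such $y$, (7.4) gives
$$\pi_\theta(\Delta_n)=a_{n+1}(By+o(1)),\qquad\pi_\theta(\Delta_n\Delta_n^T)=a_{n+1}(V+o(1)).$$

Take $\Phi=\varphi(y)$ in (9.2), and expand to second order. Against $K_nz_n$, the term of order zero vanishes, the term of order one is $s_{n+1}\nabla\varphi\cdot\pi_\theta(z_nP_{n,\theta}H(\theta,\cdot))$, and the rest is $O(a_n)\|z_n\|_\theta$. By (b), (3.1) and boundedness, $P_{n,s_ny}H(s_ny,\cdot)\to P^yH_*$ in $L^2$, locally in $y$. Hence
$$\int\varphi\,\frac{\bar u_{n+1}-\bar u_n}{a_{n+1}}=\int\bar u_n\Big(By\cdot\nabla\varphi+\tfrac12\operatorname{tr}(V\nabla^2\varphi)\Big)+\int\nabla\varphi\cdot\pi(\zeta_nP^yH_*)+o(1)(1+|\zeta_n|_2). \tag{9.3}$$

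Next let $G$ be bounded and measurable on $\mathcal X$, and take $\Phi(x,y)=\varphi(y)\big(G(x)-\pi_{s_{n+1}y}(G)\big)$. The function $u_{n+1}$ contributes nothing to the left side of (9.2). On the right side, by (b),
$$\Phi(x,y+\Delta_n)=(\varphi+\Delta_n\cdot\nabla\varphi)\big(G-\pi_\theta(G)\big)+O(a_n).$$
Against $u_n$ this gives $s_{n+1}u_n\big(\nabla\varphi\cdot\pi(H_*G)+o(1)\big)$. Against $K_nz_n$ it gives $\varphi\,\pi_\theta(z_nP_{n,\theta}G)+O(s_n)\|z_n\|_\theta$. Dividing by $s_{n+1}$ and using (3.1),
$$\int\varphi\,\pi(\zeta_{n+1}G)=\int\varphi\,\pi(\zeta_nP^yG)+\int\bar u_n\nabla\varphi\cdot\pi(H_*G)+o(1)(1+|\zeta_n|_2+|\zeta_{n+1}|_2). \tag{9.4}$$

Second, we pass to the limit. Given $n_i\to\infty$, form step functions of $t$ which equal $\bar u_n$ and $\zeta_n$ on $[t_n-t_{n_i},\,t_{n+1}-t_{n_i})$. By (9.1), a subsequence converges weakly in the $W$-weighted $L^2$ spaces, on every bounded time interval, to limits $v(t,y)$ and $\zeta(t,x,y)$. For almost every $t$ we have $v\ge0$ and $\int Wv^2\le C$, and by tightness $\int v=M$.

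Multiply (9.3) and (9.4) by $a_{n+1}\psi(t_n-t_{n_i})$, with $\psi\in C_c^\infty(\mathbb R)$, and sum over $n$. The error terms vanish in the limit by (9.1). After summation by parts in (9.3), we obtain, as distributions,
$$\partial_tv=\operatorname{div}\big(\tfrac12V\nabla v-v\,By-\pi(\zeta P^yH_*)\big), \tag{9.5}$$
$$\pi\big(\zeta\,(I-P^y)G\big)=-\pi(H_*G)\cdot\nabla v. \tag{9.6}$$

Third, we eliminate $\zeta$. Let $G$ run through the coordinates of $H_*$ in (9.6). Since $V$ is invertible, this shows that $\nabla v\in L^2_{loc}(\mathbb R;L^2(W\,dy))$. Thus for almost every $(t,y)$, the identity (9.6) holds for a countable dense set of $G$, and hence for every $G\in L^2(\pi)$.

We may therefore take $G$ to be a coordinate of $\sum_{j\ge1}(P^y)^jH_*$, even though this depends on $y$. We get
$$\pi(\zeta P^yH_*)=-\big(D(y)-\tfrac12V\big)\nabla v .$$
So (9.5) is exactly (8.1). By Lemma 7, $v=Mu$, where the density $u$ solves (5.1) and does not depend on $t$, on the subsequence, or on $\ell$. Since $\ell$ can be arbitrarily large, $u$ has the stated decay.

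Lastly, (9.3), (9.1) and Cauchy-Schwarz give
$$\Big|\int\varphi\,(\bar u_j-\bar u_n)\Big|\le C\sqrt\tau\qquad\text{when }|t_j-t_n|\le\tau\le1 .$$
The average over $0\le t\le\tau$ of our step function tested against $\varphi$ converges to $M\int\varphi u$. Letting $\tau\to0$ shows that $\int\varphi\,\bar u_{n_i}\to M\int\varphi u$ along the subsequence. Since $\{n_i\}$ was arbitrary and $\{\bar u_n\}$ is bounded in $L^2$, the lemma follows. □

As in Dini's theorem, monotonicity now improves the mode of convergence.

**Lemma 9.** *The image of $\rho_n\mu$ under $\theta\mapsto\theta/s_n$ converges in total variation to $M\pi(dx)u(y)dy$.*

*Proof.* Fix $\tau\in(0,1)$. By Lemmas 4, 5 and 6,
$$\sum_{j:\ t_n-\tau\le t_j\le t_n}s_j^p\big(\mathcal E_j(u_j)+\|z_j\|^2\big)\le C .$$
The $a_j$ in this range add up to at least $\tau/2$. So for some $j=j(n)$ in the range, the summand is at most $Ca_j/\tau$. After rescaling, this gives
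$$\int\min(a_j^{-1},|\omega|^2)\,|\hat{\bar u}_j(\omega)|^2\,d\omega\le C/\tau,\qquad s_j^p\|z_j\|^2\le Ca_j/\tau .$$

A bounded subset of $L^2$ is relatively compact if its members and their Fourier transforms have uniformly small $L^2$ tails [19]. With (9.1), this applies to $\{\bar u_{j(n)}\}$. By Lemma 8, $\bar u_{j(n)}\to Mu$ in norm, and so $s_j^p\|\rho_j\|^2\to\|Mu\|^2$ for $j=j(n)$.

By (7.3), $s_n^p\|\rho_n\|^2\le e^{C\tau}s_j^p\|\rho_j\|^2$. Letting $n\to\infty$ and then $\tau\to0$,
$$\limsup_{n\to\infty}\big(\|\bar u_n\|^2+s_n^p\|z_n\|^2\big)\le\|Mu\|^2 .$$
Together with Lemma 8, this forces $\bar u_n\to Mu$ in norm and $s_n^p\|z_n\|^2\to0$.

Thus $s_n^p\rho_n(x,s_ny)\to Mu(y)$ in $L^2(\pi\otimes\mathrm{Leb})$. By Lemma 6 and the integrability of $1/W$, the convergence also holds in $L^1$. The density of the image measure is this function times $g_{s_ny}(x)$, which tends boundedly to $1$. □

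## 10 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Here $h(\theta)=\theta_*-\theta$ and $\kappa=1/2$, so $B=-I/2$. Let $\mathcal Y$ contain the closure of the range of $\phi$ in its interior. Then (b) and (c) hold, with $b=1/2$. The variable in (e) equals
$$\frac n{n+k}\sum_{i=1}^k(\phi(Z_i)-\theta_*)-\frac{k^2}{n+k}\,h(\theta).$$

In Case 1, some convolution power of the law of $\phi$ dominates a non-zero bounded integrable function. The convolution square of that function is continuous, so it is bounded below on a ball. This gives (e). Each step preserves absolute continuity, which gives (d).

In Case 2, the part of each kernel coming from accepted proposals dominates $\epsilon'\pi$, for a fixed $\epsilon'>0$. This gives (a), and it shows that infinitely many proposals are accepted.

By linear independence, the ranges of the derivatives $\phi'(x)$, for $x\in\mathcal X$, span $\mathbb R^p$. So for positive integers $n_1,\dots,n_p$, the map
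$$(x_1,\dots,x_p)\mapsto\sum_in_i\phi(x_i)$$
has rank $p$ somewhere. By analyticity it has rank $p$ almost everywhere, and so it sends absolutely continuous laws to absolutely continuous laws. Taking all $n_i=1$ gives (e), as in Case 1.

For (d), condition on the initial pair, and fix the set of times up to $n$ at which a proposal is accepted. On this event the accepted states have a joint sub-probability density, whatever the adaption rule. Suppose there are at least $p+1$ of them. Apply the previous paragraph to the first $p$, with the $n_i$ equal to their holding times. By Fubini's theorem, $(X_n,\theta_n)$ has a density on this event. The probability of fewer than $p+1$ acceptances tends to $0$, so (d) holds.

In both cases the result now follows from Theorem 1. □

*Proof of Proposition 3.* Test (5.1) with $\log(1+u/\epsilon)\in H^1$. This gives
$$\int\frac{\nabla u\cdot\Sigma\nabla u}{u+\epsilon}=-\int y\cdot\nabla\big(u-\epsilon\log(1+u/\epsilon)\big)=p\int\big(u-\epsilon\log(1+u/\epsilon)\big)\le p .$$
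Hence $\int\nabla u\cdot\Sigma_0\nabla u/u\le p$. By Cauchy-Schwarz,
$$p^2=\Big(\int y\cdot\nabla u\Big)^2\le p\int y^T\Sigma_0^{-1}y\,u .\qquad\square$$

## 11 Examples

Let $f$ be bounded and real-valued. Let $P_+$ and $P_-$ be two $\pi$-stationary kernels under which $f$ has asymptotic variances $\sigma_+^2$ and $\sigma_-^2$. Let $Z$ be standard normal, so that $\mathbf E|Z|\approx0.798$. We assume the conditions of Theorem 2 throughout.

### 11.1 A Single Threshold

When $p=1$ and $\phi=f$, equation (5.1) says that $Du'+yu/2$ is constant. The constant is zero, since this function is in $L^2$. Therefore
$$u(y)\ \propto\ \exp\Big(-\int_0^y\frac{w}{\Sigma(w)}\,dw\Big).$$

Suppose we use $P_+$ when $\theta_n>\pi(f)$, and $P_-$ otherwise. Then $u$ is the two-piece normal density [23], proportional to $e^{-y^2/2\sigma_+^2}$ for $y>0$ and to $e^{-y^2/2\sigma_-^2}$ for $y\le0$. Thus
$$\lim_{n\to\infty}\mathbf P\big(\theta_n>\pi(f)\big)=\frac{\sigma_+}{\sigma_++\sigma_-},\qquad\int y\,u(y)\,dy=(\sigma_+-\sigma_-)\,\mathbf E|Z| .$$
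The estimate is drawn to the side on which the less efficient sampler is used. By comparison, the Itô diffusion $dY=-\frac12Y\,dt+\Sigma(Y)^{1/2}dW$ has stationary mean zero.

Since $u$ is a density and $|Y_{n+1}-Y_n|\to0$, the probability of a switch at time $n$ tends to $0$. So this bias occurs even though the Diminishing Adaption condition of [20] holds.

### 11.2 Two Chains

The last rule involved $\pi(f)$, but a bias can arise without knowing it. Run two chains with independent randomness, started as in Case 1. Give $P_+$ to whichever has the larger running average of $f$, and $P_-$ to the other. Then
$$D(y)=\tfrac12\operatorname{diag}\big(\sigma^2(y_1-y_2),\ \sigma^2(y_2-y_1)\big),$$
where $\sigma(w)=\sigma_\pm$ according to the sign of $w$.

Testing (5.1) with functions of $y_1-y_2$ shows that this difference has the $N(0,\sigma_+^2+\sigma_-^2)$ density, say $\nu$. Testing with $y_1$ then gives
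$$\int y_1\,u(y)\,dy=-\int\sigma^2(w)\,\nu'(w)\,dw=\frac{\sigma_+^2-\sigma_-^2}{2\sqrt{\sigma_+^2+\sigma_-^2}}\;\mathbf E|Z| .$$
The same holds for $y_2$, so pooling the two chains does not remove the bias.

## 12 Adapting by Acceptance Rates

In (2.1) the update sees only the new state. An acceptance indicator depends on the whole transition, and then a firm switch can cause a bias which never decays.

Let $\mathcal X=[0,1]$ and $S=[0,\eta)$. Let $\pi$ have a continuous density which equals a constant outside $S$ and is at least that constant on $S$, with $\pi(S)=1/4$. Run a Metropolis algorithm with proposals uniform on $[X_n-R_n,X_n+R_n]$, where $R_n=1$ if $\theta_n\le0$, and $R_n=4$ if $\theta_n>0$. With $A_{n+1}$ the indicator of acceptance, set
$$\theta_{n+1}=\theta_n+\frac{A_{n+1}-0.234}{n+1}.$$

**Theorem 10.** *If $\eta$ is small enough, then from every initial pair, almost surely $\theta_n\to0$ and*
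$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbf 1(X_j\in S)\le0.17<\pi(S).$$

*Proof.* Call a step an *attempt* if its proposal lies in $[0,1]$. This has conditional probability $1/(2R_n)$, and the proposal is then uniform on $[0,1]$. So the states at successive attempts form a fixed uniformly ergodic chain with stationary law $\pi$. Every attempt from outside $S$ is accepted. Hence the stationary acceptance rate with radius $1$ is at least $3/8$. With radius $4$, the acceptance probability is at most $1/8$ from every state.

Divide time into maximal runs of constant radius. Every run ends almost surely, since $\sum1/n=\infty$ and $1/8<0.234<3/8$. A run beginning at time $n\ge2$ has $|\theta_n|\le1/n$. If its radius is $4$, Azuma's inequality gives
$$\mathbf P(\text{the run lasts more than }m\text{ steps}\mid\text{past})\le Ce^{-cm},\qquad m\le n, \tag{12.1}$$
with absolute constants. For radius $1$, the Poisson equation for the acceptance probability has a bounded solution, so (12.1) holds with constants depending on $\pi$.

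By Borel-Cantelli, a run beginning at a large time $n$ lasts at most $\sqrt n$ steps. Therefore $\theta_n\to0$. By Kronecker's lemma, the number of acceptances up to time $n$ is $(0.234+o(1))n$.

Asymptotically there is one attempt from $S$ for every three from outside $S$, and the latter are all accepted. So there are at most $(0.078+o(1))n$ attempts from $S$. A step with radius $1$ is an attempt with conditional probability $1/2$. Hence at most $(0.156+o(1))n$ steps are made from $S$ with radius $1$.

It remains to count the steps from $S$ with radius $4$. By (12.1) and the martingale strong law, there is an absolute constant $m_0$ such that the steps lying more than $m_0$ steps into a run of radius $4$ have upper frequency at most $0.005$. Apart from an initial run, every such run is entered by an acceptance. So each of the other steps from $S$ with radius $4$ comes within $m_0$ steps of a proposal into $S$. Their upper frequency is at most $m_0\eta/2$, which is below $0.005$ for small $\eta$. Adding the three bounds proves the theorem. □

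Here the parameter is pinned at the threshold, as in the sliding modes of control theory [11]. The bias can be removed by giving the parameter inertia, as in the stochastic heavy ball method [14].

Let $\{P_\theta\}_{\theta\in\mathbb R^p}$ be any measurable family of $\pi$-stationary kernels satisfying (4.1) with a common $\delta$. Let each step also produce a uniformly bounded signal $G_{n+1}\in\mathbb R^p$. We require only that the conditional law of $(X_{n+1},G_{n+1})$ given the past is a measurable function of $(\theta_n,X_n)$, with first marginal $P_{\theta_n}(X_n,\cdot)$. Write $\bar G(\theta_n,X_n)$ for the conditional mean of the signal, and $h(\theta)=\pi(\bar G(\theta,\cdot))$. Update by
$$m_{n+1}=m_n+\frac{G_{n+1}-m_n}{\sqrt{n+1}},\qquad\theta_{n+1}=\theta_n+\frac{m_{n+1}}{n+1}.$$

**Theorem 11.** *Suppose $(X_1,m_1,\theta_1)$ has a density with respect to $\pi\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. Then for each bounded measurable $f$, almost surely*
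$$\frac1n\sum_{j=1}^nf(X_j)=\pi(f)+O(n^{-1/4}).$$
*Also, the parameter still follows its mean field: the series $\sum_n\big[\theta_{n+1}-\theta_n-h(\theta_n)/(n+1)\big]$ converges almost surely.*

*Proof.* Let $r(\theta,x)$ be bounded and measurable, with $\pi(r(\theta,\cdot))=0$ for each $\theta$. Put $S_n=\sum_{j\le n}r(\theta_j,X_j)$. We claim that $S_n=O(n^{3/4})$ almost surely. By a countable decomposition, we may assume that the initial density is bounded and has bounded support in $(m,\theta)$.

We use an operator bound of the kind in [17]. For $\Phi\in L^2(\pi)$, write $\Phi^\perp=\Phi-\pi(\Phi)$. With norms in $L^2(\pi)$ and $|t|\le1$, (4.1) gives
$$\|e^{tr}P_\theta\Phi\|^2\le(1+Ct^2)\|\Phi\|^2-\delta\|\Phi^\perp\|^2+C|t|\,\|\Phi\|\,\|\Phi^\perp\|\le e^{Ct^2}\|\Phi\|^2. \tag{12.2}$$

Let $Q_n$ be the transition operator of $(X_n,m_n,\theta_n)$, acting on $F\in L^2(\pi\otimes\mathrm{Leb}\otimes\mathrm{Leb})$. The function $F(x,m,\theta+m/(n+1))$ has the same norm as $F$. Let $\Phi(x,\theta)$ be its $L^2$ norm in $m$. The law of $(X_{n+1},G_{n+1})$ does not depend on $m_n$, so Minkowski's inequality gives
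$$\|Q_nF(x,\cdot,\theta)\|_{L^2(dm)}\le\big(1-(n+1)^{-1/2}\big)^{-p/2}\,\big(P_\theta\Phi(\cdot,\theta)\big)(x).$$
By (12.2), the operator $e^{tr}Q_n$ has norm at most $\exp(Cn^{-1/2}+Ct^2)$.

The pair $(m_{n+1},\theta_{n+1})$ lies in a deterministic set of volume $O((\log n)^p)$. Applying the product of these operators to its indicator gives
$$\mathbf E\,e^{tS_n}\le C\exp(C\sqrt n+Cnt^2).$$
Take $t=\pm n^{-1/4}$. The claim follows from Markov's inequality and Borel-Cantelli. With $r=f-\pi(f)$, it gives the first assertion.

The $n$-th term of the series is $(m_{n+1}-h(\theta_n))/(n+1)$, and
$$m_{n+1}-h(\theta_n)=(\sqrt{n+1}-1)(m_n-m_{n+1})+\big[G_{n+1}-\bar G(\theta_n,X_n)\big]+\big[\bar G(\theta_n,X_n)-h(\theta_n)\big].$$
After division by $n+1$, each of the three parts gives a convergent series. For the first this follows from Dirichlet's test, since $m_n$ is bounded. The second is an $L^2$-bounded martingale. For the third, use the claim and summation by parts. □

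In the example of Theorem 10, $h\ge0.141$ for $\theta\le0$ and $h\le-0.109$ for $\theta>0$. So with the moving average and a randomised start, $\theta_n$ still converges to the threshold, while the time averages now converge to their correct values.
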